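# Minimax Regret, up to a Logarithm, for Choosing the Weights of Weighted Fréchet Aggregation in Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Fréchet aggregation combines $B$ block-wise regression estimators through a weighted Fréchet mean or median. Hong, Xu and Wood (2026) showed that the aggregate converges uniformly in the weights, which suggests choosing the weights from data. We study the worst-case cost of doing so for probability measures on a ball of $\mathbb R^d$ under the 2-Wasserstein distance. Let $d\ge2$, and let each block estimate have at most $N$ atoms, where $B,N\ge3$ and $BN\ge1300$. With $n$ validation observations, every procedure has worst-case regret at least $c\min\{1,B\sqrt{N/n}\}$ against the best weighted mean. Hold-out selection, with a fixed rule for ties, matches this up to a factor of order $\sqrt{d\log(BN)}$. On the real line the regret is $O(\sqrt{\log B/n})$. For weighted medians with fixed $B\ge3$ and with $N\ge62$, the rate is $\min\{1,\sqrt{N/n}\}$ up to a factor of order $\sqrt{\log N}$. The lower bounds come from planar measures whose barycenter reads the binary digits of its own weights.

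## 1. Introduction

Fréchet regression relates a response in a metric space to a predictor by minimizing weighted sums of squared distances (Petersen and Müller, 2019). Probability measures under the Wasserstein distance are a leading example. Their weighted Fréchet means, known as barycenters (Agueh and Carlier, 2011), are also used to combine predictive models (Dognin et al., 2019).

Hong, Xu and Wood (2026) fit a Fréchet regression on each of $B$ blocks of data and combine the fits by a weighted Fréchet mean or median. Their Theorem 7 states that the aggregate is consistent uniformly over the predictor and the whole simplex of weights. They observe that, for heterogeneous blocks, the weights determine the target itself. They also name Wasserstein spaces over $\mathbb R^d$, $d\ge2$, as a case that their analysis of the median reaches and earlier analyses do not.

Uniformity in the weights is useful because it allows them to depend on the data. The natural improvement of Theorem 7 is therefore a guarantee that fitted weights predict almost as well as the best weights. For real responses this is convex aggregation, and a validation sample of order $\log B$ gives any fixed accuracy (Juditsky and Nemirovski, 2000; Tsybakov, 2003). In a curved space one might still expect order $B$ to suffice, since there are only $B-1$ parameters.

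We show that this fails for measures in the plane. If each block estimate has $N$ atoms, the required sample size is of order $B^2N$, up to a logarithm. The reason is that the barycenter solves a linear program whose cost depends on the weights. We embed in it a program that extracts any one of about $BN$ binary digits of any one of about $B$ weights. That digit then moves a fixed amount of mass over a fixed distance.

For $d\ge2$, and under the size restrictions stated in the abstract, we obtain:

- Lower and upper bounds for mean aggregation that agree in $B$, $N$ and $n$ up to a factor of order $\sqrt{d\log(BN)}$. The lower bound covers all procedures, including those that do not output an aggregate.
- Three blocks with smooth densities, not uniformly bounded, for which the conclusion of Theorem 7 holds but the worst-case regret does not tend to zero.
- A correctly specified global Fréchet regression model whose exceedance set has exponentially many components in $BN$.
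- Bounds for median aggregation that agree for fixed $B$ up to a factor of order $\sqrt{\log N}$.

Section 2 states the bounds for means and compares them with earlier work. Section 3 describes the construction, Section 4 treats medians, and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2. Choosing the weights of a Fréchet mean aggregate

Let $\Omega$ be the set of probability measures on the closed ball of radius 3 about the origin of $\mathbb R^d$, with the 2-Wasserstein distance $W$. The radius affects only constants. Let $\mathcal X=[0,1]$, and let $\mathcal K$ be the simplex of weight vectors in $\mathbb R^B$.

A *dictionary* consists of measurable maps $r_1,\dots,r_B:\mathcal X\to\Omega$. These are the block-wise fits, held fixed by conditioning on the training data. For $\kappa\in\mathcal K$ and $\ell\in\{1,2\}$, the aggregate is
$$
r(x,\kappa;\ell)\in\operatorname*{arg\,min}_{\nu\in\Omega}\sum_{b=1}^B\kappa_bW^\ell\{\nu,r_b(x)\}.
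$$
Our lower bounds hold for every measurable choice among minimizers. Our upper bounds use the lexicographic choice defined in Section S1.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent draws from a law $P$ on $\mathcal X\times\Omega$. The risk of a predictor $f:\mathcal X\to\Omega$ is $R_P(f)=\mathbb E\,W^2\{f(X),Y\}$.

**Definition 1** (Minimax regret). Set
$$
\mathcal E_\ell(n,B,N)=\sup_{r_1,\dots,r_B}\ \inf_{\widehat f}\ \sup_P\Big[\mathbb E R_P(\widehat f)-\inf_{\kappa\in\mathcal K}R_P\{r(\cdot,\kappa;\ell)\}\Big].
$$
The first supremum is over dictionaries whose values have at most $N$ atoms. The infimum is over all predictors built from the sample and the dictionary.

The *hold-out rule* outputs the aggregate whose weights minimize $n^{-1}\sum_iW^2\{r(X_i,\kappa;\ell),Y_i\}$ to within $1/n$. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Let $d\ge2$, $B\ge3$, $N\ge3$ and $BN\ge1300$. For every $n\ge1$,*
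$$
c\min\Big\{1,\;B\sqrt{\frac Nn}\Big\}\le\mathcal E_2(n,B,N)\le C\min\Big\{1,\;B\sqrt{\frac{dN\log(BN)}{n}}\Big\}.
$$
*The hold-out rule attains the upper bound. The lower bound holds even when $X$ is uniform and $Y$ takes only three known values.*

In fixed dimension, a small regret $\varepsilon$ thus requires about $B^2N/\varepsilon^2$ observations. With three blocks, two free parameters cost as much as order $N$ parameters. With three atoms per block, the cost is quadratic in the number of parameters.

The conditions $d\ge2$ and $B\ge3$ are both needed.

**Proposition 1.** *For every $N$, $\mathcal E_2(n,B,N)\le C\sqrt{\log B/n}$ if $d=1$ and $B\ge2$. In every dimension, $\mathcal E_2(n,2,N)\le C/\sqrt n$.*

Nor does the lower bound rely on non-uniqueness of barycenters.

**Corollary 1.** *Let $d\ge2$, $B=3$ and $\ell=2$. For every $n$ there is a dictionary, continuous in $x$ and with values having $C^\infty$ densities, such that:*

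1. *The aggregate is unique for all $(x,\kappa)$. For any uniformly consistent block estimators, the estimated aggregate is consistent uniformly in $(x,\kappa)$.*
2. *Every procedure based on $n$ observations has regret at least $c$ under some $P$.*

The first statement is the conclusion of Theorem 7 of Hong, Xu and Wood. The second shows that it cannot be supplemented by a regret bound that depends only on $n$, $B$ and $\Omega$ and tends to zero.

### 2.1. Comparison with related work

Weight selection for measures on the real line is studied by Yan, Zhang and Zhao (2023) and by Androulakis, Papayiannis and Yannacopoulos (2025). There, barycenters are linear in quantile functions. Kurisu and Otsu (2025) give asymptotic results for model averaging in global Fréchet regression. Bonneel, Peyré and Cuturi (2016) fit barycentric weights numerically in higher dimensions. We know of no earlier minimax regret bound for barycentric weights when $d\ge2$.

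The closest negative result is that of Carlier, Delalande and Mérigot (2024). They show that a barycenter can jump when two measures lie on nearly orthogonal lines, and they prove Hölder stability under density and support conditions. We use their near-tie as a switch. One jump provides one bit, whereas Theorem 1 needs order $B^2N$ bits that can be set independently.

Several other ideas are borrowed. De Loera and Onn (2006) encode linear programs as three-way transportation problems, and Borgwardt and Patterson (2021) encode three-dimensional matching with three planar measures. Exponentially long solution paths are known for support vector machines and the lasso (Gärtner, Jaggi and Maria, 2012; Mairal and Yu, 2012). Our program uses the tent-map expansion of the parabola (Yarotsky, 2017; Beach, Hildebrand and Huchette, 2022). Digit extraction and sign-pattern counting are established methods for bounding VC dimensions (Goldberg and Jerrum, 1995; Koiran and Sontag, 1997).

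Here the costs must be squared distances in the plane, the parameter may enter only through the weights, and the atoms must be spread over many blocks. Each of exponentially many switches must also move a constant amount of mass.

## 3. Barycenters that read the digits of their weights

Put $p=1/140$. The construction switches between two fixed measures.

**Definition 2.** For $\sigma\in\{-1,1\}$, let $\Sigma$ be a uniform random sign and let $\bar S\in\{-1,0,1\}$ satisfy
$$
\mathbb P(\bar S=1,\Sigma=\sigma)=\mathbb P(\bar S=-1,\Sigma=\sigma)=p,\qquad \mathbb P(\bar S=0)=1-2p.
$$
Let $A_\sigma$ be the law of $(2\Sigma/3,\bar S/3)$. For $d>2$, we regard $\mathbb R^2$ as a coordinate plane.

The mass of $A_\sigma$ off the horizontal axis lies on side $\sigma$, at distance at least $1/3$ from the support of $A_{-\sigma}$. Hence $W(A_+,A_-)\ge\sqrt{2p}/3>1/26$.

For $k\ge1$ and $1\le i\le k$, define
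$$
\Theta_k=\{(2q+1)2^{-k-2}:q=0,\dots,2^{k+1}-1\},\qquad \chi_i(\theta)=(-1)^{\operatorname{round}(2^i\theta)}.
$$
If $\theta\in\Theta_k$ has binary digits $b_1,b_2,\dots$, then $\chi_i(\theta)=(-1)^{b_i+b_{i+1}}$. So $(\chi_1,\dots,\chi_k)$ takes all $2^k$ values on $\Theta_k$. Also, $\chi_k$ changes sign $2^k$ times as $\theta$ increases through $\Theta_k$.

The first step computes $\chi_i(\theta)$ by a matching problem on the line.

**Proposition 2.** *Let $k\ge1$ and $\eta\in(0,1/2)$, and let $\phi$ be the identity or the sign function. There exist*

- *a probability $\rho$ on a set $\mathcal V$ of at most $30k+32$ points, and signs $\Sigma_v$ with $\rho\{v:\Sigma_v=1\}=1/2$;*
- *a symmetric law $\lambda$ with at most $20k+21$ atoms, having mass $p$ at each of $\pm1$ and all other mass in $(-\eta,\eta)$;*
- *a number $\epsilon\in(0,\eta)$ and injective maps $t^1,\dots,t^k:\mathcal V\to[0,2]$,*

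*with the following property. For $i\le k$ and $\theta\in\Theta_k$, minimize*
$$
\mathbb E\{t^i(U)-t^i(U')-S-\epsilon\theta\phi(S)\}^2 \tag{1}
$$
*over couplings of $U\sim\rho$, $U'\sim\rho$ and $S\sim\lambda$ with $\Sigma_U=\Sigma_{U'}$. Every minimizer has $\Sigma_U=\chi_i(\theta)$ almost surely on $\{|S|=1\}$.*

Placing the three marginals on three lines turns (1) into a barycenter problem. Measures on a common line merge by adding their quantile functions, so the atoms can be shared among order $B$ blocks. Another order $B$ blocks then supply separate parameters $\theta$.

**Proposition 3.** *Let $d\ge2$, $B\ge3$, $N\ge3$, $BN\ge1300$ and $\zeta>0$. There are $K\ge B^2N/4410$ tuples $\mu^{(1)},\dots,\mu^{(K)}\in\Omega^B$ of measures with at most $N$ atoms, where $K$ does not depend on $\zeta$, with the following property. For each $\sigma\in\{-1,1\}^K$ there is $\kappa^\sigma\in\mathcal K$ such that, for all $h\le K$, every barycenter of $\mu^{(h)}$ with weights $\kappa^\sigma$ lies within $\zeta$ of $A_{\sigma_h}$.*

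The aggregates can therefore imitate any table of $K$ signs, which leads to the lower bound in Theorem 1. The construction also applies to the exceedance sets in Section 5 of Hong, Xu and Wood.

**Corollary 2.** *Under the conditions of Proposition 3, there is a response $Y$ taking at most $B$ values, each with at most $N$ atoms, whose conditional probabilities are affine in $x$ and which has the following property. For every choice $r(x)$ of conditional Fréchet mean, the set*
$$
\{x\in[0,1]:W(r(x),A_+)\ge1/52\}
$$
*has at least $2^{BN/630-1}$ connected components.*

The conditional cost $\mathbb E\{W^2(\nu,Y)\mid X=x\}$ is affine in $x$ here, so global Fréchet regression is correctly specified.

## 4. Choosing the weights of a Fréchet median aggregate

A weighted median that differs from all its inputs is a barycenter with modified weights. The modification depends on the median itself. We control it by making the distances from the median to the inputs converge to known values.

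**Theorem 2.** *Let $d\ge2$, $B\ge3$ and $N\ge62$. There is a constant $C_B$, depending only on $B$, such that for every $n\ge1$,*
$$
c\min\Big\{1,\sqrt{\frac Nn}\Big\}\le\mathcal E_1(n,B,N)\le C_B\min\Big\{1,\sqrt{\frac{N\log N}{n}}\Big\}.
$$
*The hold-out rule attains the upper bound.*

## 5. Conclusion

In multivariate Wasserstein space, consistency uniform in the weights does not make the weights cheap to learn. The worst-case cost is governed by the number of weights multiplied by the total number of atoms.

The hard instances use exponentially small masses and weights that are very close together. A search over $G$ fixed weight vectors still has regret $O(\sqrt{\log G/n})$ against the best of those $G$. Our bounds concern competition with the whole simplex.

We have not optimized the constants or closed the logarithmic gaps. We have also not determined the dependence on $B$ for medians.

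# Supplementary Material

## S1. Notation and auxiliary lemmas

We write $\|\cdot\|$ for the $L^2$ norm of a random vector. Expectations of suprema are outer expectations. Since $W\le6$ on $\Omega$,
$$
|W^2(\nu,y)-W^2(\nu',y)|\le12\,W(\nu,\nu'). \tag{S1}
$$
The space $\Omega$ is compact. Hence, when the inputs converge, every limit point of their barycenters or medians is a barycenter or median of the limits.

We use the *sign bound*: $s\ge1$ real polynomials of degree at most $D\ge1$ in $m\ge2$ variables realize at most $(50Ds)^m$ sign vectors in $\{-,0,+\}^s$ (Matoušek, 2002, Theorem 6.2.1).

Given measures $\mu_b$ and weights $\kappa_b$, we discard blocks of weight zero. A *plan* $\pi$ is a coupling $(Z_b)$ of the remaining measures. For a weight vector $\alpha$ on these blocks, write
$$
Z_\alpha=\sum_b\alpha_bZ_b,\qquad L(\pi,\alpha)=\sum_b\kappa_b\|Z_\alpha-Z_b\|.
$$
For measures with at most $N$ atoms, the plans form a polytope with at most $BN$ equality constraints. A vertex has at most $BN$ support points and is determined by its support.

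Part (a) of the next lemma is the multi-marginal formulation of Agueh and Carlier (2011).

**Lemma 1.**

*(a) The barycenters are exactly the laws $\nu$ of $Z_\kappa$ under plans maximizing $\|Z_\kappa\|^2$. For these, $W(\nu,\mu_b)=\|Z_\kappa-Z_b\|$.*

*(b) If $(\pi,\alpha)$ minimizes $L$, then the law of $Z_\alpha$ is a median. For finitely supported measures, $\pi$ can be taken to be a vertex.*

*(c) A median $\nu$ with all $\delta_b=W(\nu,\mu_b)>0$ is a barycenter with weights proportional to $\kappa_b/\delta_b$.*

*Proof.* Given $\nu$, glue optimal couplings to obtain $Z\sim\nu$ with $\|Z-Z_b\|=W(\nu,\mu_b)$ for all $b$.

(a) We have
$$
\sum_b\kappa_bW^2(\nu,\mu_b)=\|Z-Z_\kappa\|^2+\sum_b\kappa_b\|Z_b\|^2-\|Z_\kappa\|^2.
$$
Conversely, under any plan the law of $Z_\kappa$ has cost at most $\sum_b\kappa_b\|Z_\kappa-Z_b\|^2=\sum_b\kappa_b\|Z_b\|^2-\|Z_\kappa\|^2$. The equality cases give the claim.

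(b) Projecting $Z$ in $L^2$ onto the convex hull of the $Z_b$ increases no distance. Thus $\min L$ is at most the cost of any $\nu$, while the law of $Z_\alpha$ has cost at most $L(\pi,\alpha)$. The last claim holds because $L$ is concave in $\pi$.

(c) For any $\nu'$, the inequality $w^2/\delta+\delta\ge2w$ gives
$$
\sum_b\frac{\kappa_b}{\delta_b}W^2(\nu',\mu_b)\ge2\sum_b\kappa_bW(\nu',\mu_b)-\sum_b\kappa_b\delta_b\ge\sum_b\kappa_b\delta_b,
$$
with equality at $\nu'=\nu$. ∎

**Rule for ties.** List the atoms in lexicographic order and take the lexicographically first optimal vertex $\pi$. For medians, then take the lexicographically first $\alpha$ minimizing $L(\pi,\cdot)$. These choices are semialgebraic in the atoms, masses and weights, and hence measurable.

**Lemma 2.** *Let $\mathcal P$ be a polytope of probability vectors on a finite set $I$. Let $I_0\subseteq I$, and suppose the face $\mathcal P_0$ of vectors supported on $I_0$ is nonempty. Suppose cost vectors $c^{(m)}$ converge to a finite limit $c^*$ on $I_0$ and to $+\infty$ off $I_0$. For large $m$, every minimizer of $c^{(m)}$ over $\mathcal P$ is a minimizer of $c^*$ over $\mathcal P_0$.*

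*Proof.* The cost of each vertex outside $\mathcal P_0$ diverges, and the cost of each vertex of $\mathcal P_0$ converges. As there are finitely many vertices, eventually every optimal vertex minimizes $c^*$ over $\mathcal P_0$. Every minimizer is a convex combination of optimal vertices. ∎

**Lemma 3.** *Let $\Lambda,D\ge1$. Suppose that for each $x$ and $u\in(0,1]$ there are at most $\Lambda/u$ polynomials in $\kappa$, of degree at most $D$, such that $W\{r(x,\kappa;\ell),r(x,\kappa';\ell)\}\le u$ whenever their signs agree at $\kappa$ and $\kappa'$. Then the hold-out rule has regret at most $C\sqrt{B\log(2BD\Lambda)/n}$.*

*Proof.* Fix the sample. Suppose two weights have different sign vectors at no more than a fraction $u^2$ of the $X_i$. By (S1), their loss functions are at empirical $L^2$ distance at most $(144u^2+1296u^2)^{1/2}<38u$.

Now take $J\ge2$ weights whose loss functions are $38u$-separated. Draw $m=\lceil2u^{-2}\log J\rceil$ sample points independently and uniformly. The probability that some pair of weights has the same signs at all these points is at most $\binom J2e^{-mu^2}<1$. So some $m$ points distinguish all $J$ weights, and the sign bound gives
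$$
J\le(CD\Lambda u^{-3}\log J)^B.
$$
Since $\log J\le2BJ^{1/(2B)}$, this implies $\log J\le2B\log(CBD\Lambda u^{-3})$.

Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) now show that the expected supremum over $\kappa$ of the absolute difference between empirical and true risk is at most
$$
\frac C{\sqrt n}\int_0^1\sqrt{B\log(CBD\Lambda u^{-3})}\,du\le C\sqrt{\frac{B\log(2BD\Lambda)}n}.
$$
The regret is at most twice this quantity plus $1/n$. ∎

## S2. Proofs of the results in Section 2

### Proof of Theorem 1, lower bound

We use Proposition 3, which is proved in Section S3.

**Step I: the responses.** With $\Sigma$ and $\bar S$ as in Definition 2, let $H$ be the law of $(\Sigma,0)$ and let $G_\pm$ be the law of $(\pm|\bar S|/9,\bar S)$. For $|\gamma|\le1/2$, let $Q_\gamma$ put mass $2/3$ on $H$ and $(1\pm\gamma)/6$ on $G_\pm$. Its Fréchet function is
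$$
M_\gamma(\nu)=\int W^2(\nu,y)\,Q_\gamma(dy)=M_0(\nu)+\frac\gamma6\{W^2(\nu,G_+)-W^2(\nu,G_-)\}.
$$
Write $M^*=\min M_0$. Then
$$
M_\gamma(\nu)\ge M^*-6|\gamma|\qquad\text{for all }\nu\in\Omega. \tag{S2}
$$

A plan for $(H,G_+,G_-)$ is a coupling $(\Sigma,S_+,S_-)$ in which $S_\pm$ have the law of $\bar S$. Put $\Delta=|S_+|-|S_-|$. The squared norm of the sum with weights $(4,1,1)$ is
$$
16+2S_+^2+2S_-^2+\tfrac89\Sigma\Delta+\tfrac1{81}\Delta^2-(S_+-S_-)^2.
$$
We have $\Delta^2=|\Delta|\le(S_+-S_-)^2$ and $\frac89+\frac1{81}<1$. So every plan with $S_+=S_-$ is optimal.

By Lemma 1(a), both $A_+$ and $A_-$ minimize $M_0$, and
$$
W^2(A_\sigma,G_+)-W^2(A_\sigma,G_-)=-\tfrac8{27}\,\mathbb E(\Sigma|\bar S|)=-\tfrac{16}{27}p\sigma.
$$
With $c_0=8p/81$, it follows that
$$
M_{\gamma\sigma}(A_\sigma)=M^*-c_0\gamma. \tag{S3}
$$

**Step II: Assouad's argument.** Let $K$ be as in Proposition 3, and set
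$$
\gamma=\frac{c_0}{12}\min\{1,\sqrt{K/n}\},\qquad\zeta=\frac{c_0\gamma}{48}.
$$
Split $[0,1]$ into $K$ equal intervals, and let the dictionary equal $\mu^{(h)}$ on the $h$th. Under $P_\sigma$, let $X$ be uniform and let $Y$ have conditional law $Q_{\gamma\sigma_h}$ on the $h$th interval. Using the weights $\kappa^\sigma$ with (S1) and (S3),
$$
\inf_\kappa R_{P_\sigma}\{r(\cdot,\kappa;2)\}\le M^*-c_0\gamma+12\zeta=M^*-\tfrac34c_0\gamma. \tag{S4}
$$

Give $\sigma$ the uniform prior, and let $\bar\sigma_h$ be the posterior mean of $\sigma_h$. Flipping one sign changes the law of one observation by the Kullback–Leibler divergence
$$
\frac{\gamma}{3K}\log\frac{1+\gamma}{1-\gamma}\le\frac{\gamma^2}{K}.
$$
The quantity $\mathbb E|\bar\sigma_h|$ is the total variation distance between the laws of the sample given $\sigma_h=1$ and given $\sigma_h=-1$. Convexity and Pinsker's inequality give $\mathbb E|\bar\sigma_h|\le\gamma\sqrt{n/K}\le c_0/12$.

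Since $M_\gamma$ is affine in $\gamma$, the posterior risk of any predictor at a point $x$ of the $h$th interval is $M_{\gamma\bar\sigma_h}\{\widehat f(x)\}$. By (S2), its Bayes risk is at least $M^*-c_0\gamma/2$. Together with (S4), this gives regret at least $c_0\gamma/4$ for some $\sigma$. Finally, $K\ge B^2N/4410$. ∎

### Proof of Theorem 1, upper bound

Fix $x$. Let $\Pi$ be the number of pairs $(I,\pi)$ such that $\pi$ is an optimal vertex for some $\kappa$ with support $I$. We bound $\Pi$ using the power-diagram structure of discrete barycenters (Anderes, Borgwardt and Miller, 2016; Altschuler and Boix-Adserà, 2021).

An optimal plan minimizes the expectation of $\min_y\sum_b\kappa_b|y-Z_b|^2$. Linear programming duality gives functions $\psi_b$ on the atoms of $r_b(x)$ such that
$$
\sum_{b\in I}\kappa_b\{|y-z_b|^2-\psi_b(z_b)\}\ge0
$$
for all $y\in\mathbb R^d$ and all tuples of atoms. Equality holds when the tuple is in the support of $\pi$ and $y=\sum_b\kappa_bz_b$.

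At such a $y$, each $z_b$ minimizes $|y-z|^2-\psi_b(z)$ over the atoms $z$ of its block. It is the only minimizer. Indeed, substituting another minimizer would preserve equality, so $y$ would also be the weighted mean of the new tuple.

The support of $\pi$ is therefore determined by $\psi$ and by $BN$ points $y_s$, with repetitions allowed, through the signs of
$$
|y_s-z|^2-\psi_b(z)-|y_s-z'|^2+\psi_b(z').
$$
These are at most $B^2N^3$ affine functions of at most $(d+1)BN$ real variables, and they do not involve $\kappa$. The sign bound gives
$$
\Pi\le2^B(50B^2N^3)^{(d+1)BN}.
$$

For Lemma 3, take two families of polynomials in $\kappa$:

- the differences of the quadratics $\|Z_\kappa\|^2$ between any two counted plans with the same $I$;
- the functions $\kappa_b-ju/(3B)$ for $b\le B$ and integers $0\le j\le3B/u$.

Two weights with the same signs have the same support, select the same plan, and satisfy $\sum_b|\kappa_b-\kappa_b'|\le u/3$. Their aggregates are within $u$, since $|Z_b|\le3$.

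Lemma 3 applies with $D=2$ and $\Lambda=\Pi^2+4B^2$, and $\log(2BD\Lambda)\le CdBN\log(BN)$. The regret is also at most 36. ∎

### Proof of Proposition 1

Let $d=1$, and let $q_b$ and $q_y$ be the quantile functions of $r_b(x)$ and $y$. The barycenter has quantile function $\sum_b\kappa_bq_b$, so the loss is
$$
\sum_{b,b'}\kappa_b\kappa_{b'}\langle q_b-q_y,\,q_{b'}-q_y\rangle.
$$
As in the classical argument for convex aggregation, the uniform deviation of the empirical risk is at most the largest deviation of $B^2$ bounded averages. Its expectation is $O(\sqrt{\log B/n})$ by Hoeffding's inequality.

For $B=2$ and positive weights, the optimal plans are those maximizing $\mathbb E\langle Z_1,Z_2\rangle$. The selected plan thus depends only on the support of $\kappa$. Lemma 3 applies with the second family of polynomials above, so $\Lambda=16$. ∎

### Proof of Corollary 1

Use the lower-bound dictionary with $B=3$ and $N$ so large that $K\ge n$. Its atoms lie in the open ball, as the proof of Proposition 3 shows. Convolve every measure with a smooth density of small support.

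Only finitely many pairs $(h,\sigma)$ are involved. By compactness, for a sufficiently small support, all the relevant barycenters stay within $3\zeta/2$ of $A_{\sigma_h}$. Join consecutive tuples by mixtures over intervals of total length at most $\zeta/12$. The dictionary is now continuous, and (S4) increases by at most $6\zeta+3\zeta=3c_0\gamma/16$. The Bayes risk bound does not involve the dictionary, so the regret is at least $c_0\gamma/16$, where $\gamma=c_0/12$.

Barycenters of absolutely continuous measures are unique (Agueh and Carlier, 2011, Proposition 3.5). The cost is continuous on the compact set $\mathcal X\times\mathcal K\times\Omega$. Its minimizer is therefore continuous and well separated, uniformly in $(x,\kappa)$. By (S1), replacing each $r_b$ by $\widehat r_b$ changes the cost by at most $12\max_b\sup_xW\{\widehat r_b(x),r_b(x)\}$. Uniform consistency follows. ∎

## S3. Proofs of the results in Section 3

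Define the polytope and costs
$$
\mathcal Y_k=\{(y_0,\dots,y_k)\in[0,1]^{k+1}:\ y_j\le2y_{j-1},\ y_j\le2-2y_{j-1}\text{ for }1\le j\le k\},
$$
$$
c_{i,\theta}(y)=(1-2\theta)y_{k-i}-\sum_{l=1}^i4^{-l}y_{k-i+l}.
$$

**Lemma 4.** *For $1\le i\le k$ and $\theta\in\Theta_k$, every minimizer of $c_{i,\theta}$ over $\mathcal Y_k$ has $y_k=\{1-\chi_i(\theta)\}/2$.*

*Proof.* Let $g(y)=\min(2y,2-2y)$, let $g^l$ be its $l$th iterate, and put $\Phi_i=\sum_{l=1}^i4^{-l}g^l$. Each $\Phi_i$ has Lipschitz constant less than one, so $z+\Phi_{i-1}(z)$ is strictly increasing. Also $\Phi_i=\frac14(g+\Phi_{i-1}\circ g)$.

It follows by induction on $i$ that, given $y_{k-i}=y$, the sum $\sum_l4^{-l}y_{k-i+l}$ has maximum $\Phi_i(y)$. The maximum is attained only at $y_{k-i+l}=g^l(y)$. Every $y\in[0,1]$ is feasible, by setting the earlier coordinates to $1/2$.

The function $g^l$ is linear between consecutive multiples of $2^{-l}$, and $g^l(q2^{-l})=q\bmod2$. The error of linear interpolation of $y-y^2$ at the midpoint of an interval of length $2^{1-l}$ is $4^{-l}$. Hence $\Phi_i$ is the linear interpolant of $y-y^2$ on the multiples of $2^{-i}$.

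The partially minimized cost $(1-2\theta)y-\Phi_i(y)$ therefore interpolates $y^2-2\theta y$. Its only minimizer is the grid point nearest to $\theta$. There, $y_k=\operatorname{round}(2^i\theta)\bmod2$. ∎

### Proof of Proposition 2

**Step I: a colored forest.** For $0\le j\le k$, put $p_j=2^{j-k}p$. For $q\in\{1,\dots,10\}$, read cyclically, the color $(j,q)$ is carried by two edges $e_{j,q}$ and $\bar e_{j,q}$.

Let $P_{j,q}$ be the two-edge path formed by $e_{j,q}$ and $\bar e_{j,q+1}$. Its end on $e_{j,q}$ is *positive*, and its other end is *negative*. Start with these paths disjoint. For $1\le j\le k$, form two *hubs*:

- $h_j^+$ identifies the positive end of $P_{j,9}$ with the positive ends of $P_{j-1,q}$ for $q=1,3,5,7$;
- $h_j^-$ identifies the positive end of $P_{j,10}$ with the negative ends of $P_{j-1,q}$ for $q=2,4,6,8$.

Each path meets at most one hub, so the graph is a forest. No color occurs twice in one component.

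Give each $h_j^\pm$ mass $2p_j$, and every non-hub vertex of $P_{j,q}$ mass $p_j$. The total is less than $68p<1/2$. The path $P_{k,1}$ is a component. Set $\Sigma_v=1$ on it and $\Sigma_v=-1$ elsewhere. Add one isolated vertex of each sign to bring the mass of each sign to $1/2$. This defines $\rho$ on at most $30k+32$ vertices.

**Step II: positions.** Choose lengths $\tau_{j,q}$ with $\tau_{k,2}=1$ and all others in $(0,\eta)$. Choose also a base point in $(0,\eta)$ for each component. Make all these numbers linearly independent over $\mathbb Q$. Let $\lambda$ put mass $p_j$ at each of $\pm\tau_{j,q}$ and its remaining mass, which exceeds $1-40p$, at zero.

Root each component, at its hub if it has one. Let $t(v)$ be the base point plus the lengths of the colors on the path from the root to $v$. This path has at most two edges, so $0<t(v)<2$.

Call a triple $(u,v,s)$, with $s$ an atom of $\lambda$, *tight* if $t(u)-t(v)=s$. For vertices in different components, $t(u)-t(v)$ involves two base points. Within a component, it is a signed sum of lengths of distinct colors. By linear independence, $t$ is injective and the tight triples are exactly:

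- the triples $(v,v,0)$;
- the triples $(u,v,\tau_{j,q})$ and $(v,u,-\tau_{j,q})$, where $u$ is a child of $v$ along an edge of color $(j,q)$.

All of them have $\Sigma_u=\Sigma_v$.

**Step III: couplings on tight triples.** Consider a coupling supported on tight triples. Deleting an edge $e$ splits its component, and $U$ and $U'$ give the same mass to each piece. So the two tight triples of $e$ carry equal mass, say $x(e)$. The marginal constraints give
$$
x(e_{j,q})+x(\bar e_{j,q})=p_j,\qquad\sum_{e\ni v}x(e)\le\rho(v).
$$
Conversely, any nonnegative solution defines such a coupling, by placing the unused mass of $v$ on $(v,v,0)$.

At the middle vertex of $P_{j,q}$, the constraint reads $x(e_{j,q})\le x(e_{j,q+1})$. Going around the cycle in $q$ forces $x(e_{j,q})=p_jy_j$ for a single $y_j\in[0,1]$. The leaves impose nothing further. Since $p_j=2p_{j-1}$, the hubs $h_j^+$ and $h_j^-$ impose
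$$
y_j+2y_{j-1}\le2,\qquad y_j+2(1-y_{j-1})\le2.
$$
Thus these couplings correspond exactly to the points of $\mathcal Y_k$.

**Step IV: the cost.** Fix $i$ and set $t^i=t+\epsilon\xi$ for a function $\xi:\mathcal V\to\mathbb R$. On a forest, the increments of $\xi$ from parent to child can be prescribed freely. Let them be $a_{j,q}+b_{j,q}$ on $e_{j,q}$ and $a_{j,q}-b_{j,q}$ on $\bar e_{j,q}$.

Divide (1) by $\epsilon^2$. The cost of a non-tight triple tends to infinity as $\epsilon\to0$. A tight triple costs $\{\xi(u)-\xi(v)-\theta\phi(s)\}^2$. Since $\phi$ is odd, the total cost on $\mathcal Y_k$ is, up to a term independent of $y$,
$$
\sum_{j=0}^k8p_jy_j\sum_qb_{j,q}\{a_{j,q}-\theta\phi(\tau_{j,q})\}. \tag{S5}
$$
Write $c_{i,\theta}(y)=\sum_j(\beta_j+\theta\beta_j')y_j$. Choose
$$
b_{j,1}=1,\qquad a_{j,1}=\frac{\beta_j}{8p_j},\qquad b_{j,2}=-\frac{\beta_j'/(8p_j)+\phi(\tau_{j,1})}{\phi(\tau_{j,2})},
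$$
and set all other $a_{j,q}$ and $b_{j,q}$ to zero. Then (S5) equals $c_{i,\theta}(y)$ for every $\theta$.

There are finitely many pairs $(i,\theta)$. By Lemma 2, one sufficiently small $\epsilon$ makes every minimizer of (1) correspond to a minimizer of $c_{i,\theta}$ over $\mathcal Y_k$, for all these pairs. For small $\epsilon$, each $t^i$ is also injective with values in $[0,2]$.

The event $|S|=1$ uses only two edges. The edge $e_{k,2}$ has sign $-1$ and $x(e_{k,2})=py_k$. The edge $\bar e_{k,2}$ lies in $P_{k,1}$, has sign $+1$, and $x(\bar e_{k,2})=p(1-y_k)$. Lemma 4 completes the proof. ∎

The next lemma merges blocks that lie on a common line. Let $\omega$ be uniform on $(0,1)$.

**Lemma 5.** *Divide the blocks into groups $g$, with nonzero vectors $\mathbf e_g$. Let block $b$ of group $g$ have unnormalized weight $w_b>0$ and be the law of $f_b(\omega)\mathbf e_g$, where $f_b$ is a nondecreasing step function. Put $F_g=\sum_{b\in g}w_bf_b$. Under an optimal barycenter plan, write $\sum_{b\in g}w_bZ_b=T_g\mathbf e_g$. Then $T_g$ has the law of $F_g(\omega)$, and $(T_g)$ maximizes $\|\sum_gT_g\mathbf e_g\|^2$ among couplings of these laws.*

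*Proof.* A sum of real random variables is dominated in convex order by the sum of their quantile functions evaluated at $\omega$ (Dhaene et al., 2002). Domination in convex order implies the existence of a martingale coupling (Strassen, 1965).

Apply these martingale kernels independently given $T=(T_g)$. This produces $T_g'$ with the law of $F_g(\omega)$ and $\mathbb E(T_g'\mid T)=T_g$. Hence
$$
\Big\|\sum_gT_g'\mathbf e_g\Big\|^2=\Big\|\sum_gT_g\mathbf e_g\Big\|^2+\sum_g|\mathbf e_g|^2\,\|T_g'-T_g\|^2.
$$
By monotonicity, each $f_b$ is a function of $F_g$. So every coupling of the laws of the $F_g(\omega)$ arises from a plan for the blocks. Optimality forces $T'=T$ and gives the maximizing property. ∎

### Proof of Proposition 3

Put
$$
m=\max\{1,\lfloor B/4\rfloor\},\qquad k=\Big\lfloor\frac{m(N-1)-31}{30}\Big\rfloor,\qquad K=mk.
$$
Then $m\ge B/7$ and $m(N-1)\ge2BN/21\ge120$. Hence $k\ge m(N-1)/60\ge BN/630$ and $K\ge B^2N/4410$.

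Apply Proposition 2 with a small $\eta$. Take $\phi$ to be the identity if $B=3$ and the sign function if $B\ge4$. We index the tuples by $(j,i)$, with $1\le j\le m$ and $1\le i\le k$, and the weights by $(\theta_1,\dots,\theta_m)\in\Theta_k^m$.

**Step I: the blocks of tuple $(j,i)$.** For $0<a\le\eta/2$, let
$$
\mathbf e_1=(1,a),\qquad\mathbf e_2=(1,-a),\qquad\mathbf e_3=(0,1).
$$
Let $F_1=F_2$ be the quantile function of $\Sigma_U+at^i(U)$, and let $F_3$ be that of $\lambda$. Each has at most $30k+31\le m(N-1)$ jumps. Apart from at most two large jumps, its jumps sum to at most $2\eta$.

Distribute the jumps of $F_g$ among $m$ lists of size at most $N-1$, with the large jumps in the first list. This gives
$$
F_g=f_{g,1}+\eta\sum_{l=2}^mf_{g,l},
$$
where each $f_{g,l}$ is nondecreasing with at most $N$ values. We let $f_{g,l}$ start at zero for $l\ge2$, so that $|f_{g,l}|\le2$ for all $l$. Block $(g,l)$ is the law of $f_{g,l}(\omega)\mathbf e_g$. Its unnormalized weight is 1 if $l=1$ and $\eta$ otherwise.

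If $B=3$, change the weight of block $(3,1)$ to $1+\epsilon\theta_1$.

If $B\ge4$, add $m$ blocks to group 3, with weights $\epsilon\theta_1,\dots,\epsilon\theta_m$. The $j$th is the law of $\operatorname{sign}\{F_3(\omega)\}\mathbf e_3$, and the others are the point mass at zero. Any remaining blocks are point masses at zero with weight zero.

All atoms lie in the open ball of radius 3. The weights do not depend on $(j,i)$, and their sum $w$ lies in $[3,3+B\eta]$.

**Step II: the barycenters.** By Lemmas 1(a) and 5, every barycenter is the law of $w^{-1}\sum_gT_g\mathbf e_g$, where
$$
T_1=\Sigma_U+at^i(U),\qquad T_2=\Sigma_{U'}+at^i(U'),\qquad T_3=S+\epsilon\theta_j\phi(S),
$$
and the coupling of $(U,U',S)$ maximizes $\|\sum_gT_g\mathbf e_g\|^2$. With $\Delta=(T_1-T_2)/a$,
$$
\Big|\sum_gT_g\mathbf e_g\Big|^2=2T_1^2+2T_2^2+T_3^2-a^2\{(1-a^2)\Delta^2-2T_3\Delta\}.
$$
The coupling therefore minimizes the expectation of $(1-a^2)\Delta^2-2T_3\Delta+T_3^2$.

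As $a\to0$, this cost diverges when $\Sigma_U\ne\Sigma_{U'}$, and otherwise converges to the integrand of (1). By Lemma 2, for one sufficiently small $a$ and all $(i,\theta_j)$, the coupling minimizes (1).

Proposition 2 shows that $(2\Sigma_U/3,\operatorname{round}(S)/3)$ has law $A_{\chi_i(\theta_j)}$. This vector differs from $w^{-1}\sum_gT_g\mathbf e_g$ by at most $CB\eta$ almost surely. Choose $\eta$ at the outset so that $CB\eta\le\zeta$. Given signs $\sigma_{j,i}$, choose each $\theta_j$ with $\chi_i(\theta_j)=\sigma_{j,i}$ for all $i$, and normalize the weights. ∎

### Proof of Corollary 2

Take $\zeta<1/52$ and the tuple $(j,i)=(1,k)$ above. Hold $\theta_2,\dots,\theta_m$ fixed. As $\theta_1$ runs through $[0,1]$, the normalized weights traverse a line segment monotonically. Parametrize it affinely as $\kappa(x)$, and let $Y$ equal the $b$th measure with conditional probability $\kappa_b(x)$.

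At the points corresponding to $\theta_1\in\Theta_k$, the exceedance set contains $x$ exactly when $\chi_k(\theta_1)=-1$. These points form $2^{k-1}$ runs, separated by points outside the set. ∎

## S4. Proof of the result in Section 4

### Proof of Theorem 2, lower bound

Give all but three blocks weight zero. Apply Proposition 2 with $k=\lfloor(N-32)/30\rfloor\ge N/91$ and $\phi$ the identity. For $i\le k$ and small $a\ge0$, let $\mu_1^a,\mu_2^a,\mu_3^a$ be the laws of
$$
Z_1=\big(\Sigma_U+at^i(U),\ 1+a^2t^i(U)\big),\quad Z_2=\big(\Sigma_{U'}+at^i(U'),\ -1-a^2t^i(U')\big),\quad Z_3=(0,S).
$$

**Step I: the case $a=0$.** The law of $S$ is symmetric, so under every plan
$$
\|Z_1-Z_3\|^2=\|Z_2-Z_3\|^2=2+\mathbb ES^2.
$$
Also $\|Z_1-Z_2\|\ge2$, with equality exactly when $\Sigma_U=\Sigma_{U'}$. Hence the optimal barycenter plans, for any positive weights, are those with $\Sigma_U=\Sigma_{U'}$. Under all of them, $Z_1,Z_2,Z_3$ form the same nondegenerate triangle in $L^2$, and its sides are the Wasserstein distances between the $\mu_b^0$.

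Let $\delta_b(\alpha)$ be the distance from $Z_\alpha$ to $Z_b$ in this triangle. For $\theta\in\Theta_k$, define weight vectors by
$$
\alpha^*\propto(1,1,1+\epsilon\theta),\qquad\kappa_b\propto\alpha_b^*\,\delta_b(\alpha^*).
$$
They do not depend on $i$. The weighted unit vectors from $Z_{\alpha^*}$ to the vertices sum to zero. So $\alpha^*$ is the unique minimizer of the strictly convex function $\sum_b\kappa_b\delta_b(\alpha)$.

By Lemma 1(c), a median $\nu$ with weights $\kappa$ is either one of the $\mu_b^0$ or a barycenter with positive weights. In both cases there is an $\alpha$ with $W(\nu,\mu_b^0)=\delta_b(\alpha)$ for all $b$. Comparison with the law of $Z_{\alpha^*}$ forces $\alpha=\alpha^*$.

**Step II: small $a>0$.** Let $\nu_a$ be any medians with weights $\kappa$, along any sequence $a\to0$. Compactness and Step I give $W(\nu_a,\mu_b^a)\to\delta_b(\alpha^*)>0$. By Lemma 1(c), $\nu_a$ is eventually a barycenter with weights $\alpha=\alpha(a)\to\alpha^*$.

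Put $\Delta=(\Sigma_U-\Sigma_{U'})/a+t^i(U)-t^i(U')$. Expand $-\|Z_\alpha\|^2$, drop the terms fixed by the marginals, and divide by $a^2\alpha_1\alpha_2$. An optimal plan minimizes the expectation of
$$
\Delta^2+2a^2t^i(U)t^i(U')-2S\Big\{\frac{\alpha_3}{\alpha_2}t^i(U)-\frac{\alpha_3}{\alpha_1}t^i(U')\Big\}.
$$
This cost diverges when the signs differ. Otherwise it converges to the integrand of (1) minus $(1+\epsilon\theta)^2S^2$. By Lemma 2 and Proposition 2, eventually $W(\nu_a,A_{\chi_i(\theta)})\le C\eta$.

There are finitely many pairs $(i,\theta)$, so one small $a$ works for all of them and all medians. The conclusion of Proposition 3 therefore holds for medians with $K=k$. The lower-bound proof of Theorem 1 used only that conclusion, and now gives regret at least $c\min\{1,\sqrt{k/n}\}$. ∎

### Proof of Theorem 2, upper bound

Fix $x$. Over all supports of $\kappa$, the number of vertex plans is at most $\Pi=2^BN^{B^2N}$. The function $L(\pi,\alpha)$ depends on $\pi$ only through the Gram matrix of the $Z_b$. Consider the statements

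- $\min_\alpha L(\pi,\alpha)\le\min_\alpha L(\pi',\alpha)$;
- the $b$th coordinate of the lexicographically first minimizer of $L(\pi,\cdot)$ is at most $t$.

Each is a first-order formula over the reals in $\kappa$, $t$ and the Gram matrices, of size depending only on $B$. By the Tarski–Seidenberg theorem, each is a Boolean combination of at most $C_B$ polynomial inequalities of degree at most $C_B$.

Take these polynomials for all pairs of vertices with the same set of blocks, and for all thresholds $t=ju/(3B)$ in $[0,1]$. Add the coordinates $\kappa_b$. There are at most $C_B\Pi^2/u$ polynomials in total.

Two weights with the same signs select the same plan, and their selected vectors satisfy $\sum_b|\alpha_b-\alpha_b'|\le u/3$. Their medians are therefore within $u$. Since $\log\Pi\le C_BN\log N$, Lemma 3 and the trivial bound 36 give the result. ∎

## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* **43**.

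Altschuler, J. M. and Boix-Adserà, E. (2021). Wasserstein barycenters can be computed in polynomial time in fixed dimension. *J. Mach. Learn. Res.* **22**.

Anderes, E., Borgwardt, S. and Miller, J. (2016). Discrete Wasserstein barycenters: optimal transport for discrete data. *Math. Methods Oper. Res.* **84**.

Androulakis, E., Papayiannis, G. I. and Yannacopoulos, A. N. (2025). Barycentric model aggregation in the Wasserstein space of distributions on the real line and a variational approach to consistency. arXiv:2507.11719.

Beach, B., Hildebrand, R. and Huchette, J. (2022). Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.* **84**.

Bonneel, N., Peyré, G. and Cuturi, M. (2016). Wasserstein barycentric coordinates: histogram regression using optimal transport. *ACM Trans. Graph.* **35**.

Borgwardt, S. and Patterson, S. (2021). On the computational complexity of finding a sparse Wasserstein barycenter. *J. Comb. Optim.* **41**.

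Carlier, G., Delalande, A. and Mérigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. *Probab. Theory Related Fields* **188**.

De Loera, J. A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17**.

Dhaene, J., Denuit, M., Goovaerts, M. J., Kaas, R. and Vyncke, D. (2002). The concept of comonotonicity in actuarial science and finance: theory. *Insurance Math. Econom.* **31**.

Dognin, P., Melnyk, I., Mroueh, Y., Ross, J., Dos Santos, C. and Sercu, T. (2019). Wasserstein barycenter model ensembling. arXiv:1902.04999.

Gärtner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* **3**.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18**.

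Hong, H., Xu, J. and Wood, A. T. A. (2026). Uniform convergence of generalized conditional Fréchet means with applications to weighted Fréchet aggregation and exceedance set estimation. arXiv:2607.26837.

Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.* **28**.

Koiran, P. and Sontag, E. D. (1997). Neural networks with quadratic VC dimension. *J. Comput. System Sci.* **54**.

Kurisu, D. and Otsu, T. (2025). Model averaging for global Fréchet regression. *J. Multivariate Anal.*

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *Proc. ICML*.

Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* **47**.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**.

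Tsybakov, A. B. (2003). Optimal rates of aggregation. *Proc. COLT*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yan, X., Zhang, X. and Zhao, P. (2023). Frequentist model averaging for global Fréchet regression. arXiv:2309.01691.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Netw.* **94**.
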